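# Surface tests for the adaptive interpolation of non-harmonic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive constructions of cluster bases check the interpolation error on a surface around the cluster and leave the rest of the far field to the maximum principle. We study what a tolerance $\varepsilon$ in this test certifies, up to the Lebesgue constant, for the non-harmonic kernels $|x-y|^{-\alpha}$ in $\mathbb R^d$, where $d\ge3$, $\alpha>d-3$, and $\alpha\ne d-2$. For clusters with interior points, every algebraic test surface leaves a positive error floor, and a compact test set certifies a power of $\varepsilon$ if and only if it is not pluripolar. A test sphere certifies a power of $\varepsilon$ for analytic surface patches with connected complement. It certifies at best a power of $1/|\log\varepsilon|$ at a vertex, or at an edge whose angle is a rational multiple of $\pi$. For two flat faces which meet at an angle $\vartheta$ along an edge through the centre of the sphere, it certifies a power of $\varepsilon$ if and only if $\inf_m|\sin m\vartheta|^{1/m}>0$, and for almost every angle only logarithmic factors are lost. For $\alpha>d-2$, a sphere in $\mathbb R^{d+1}$ gives a test without loss for every cluster.

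**Keywords:** adaptive cross approximation, $\mathcal H^2$-matrices, proxy surfaces, fractional Laplacian, small divisors

## 1 Introduction

The fast multipole method [9] represents the field of a cluster of sources by one expansion which is valid at all distant points. Its kernel-independent variants [22] and the proxy surface technique [14] replace the expansion by a numerical fit on a closed surface around the cluster. This is justified by the differential equation which the kernel satisfies. Error estimates can be found in [19] for the Laplace kernel and in [21] for kernels of Cauchy type. Bauer, Bebendorf, and Feist [2] combined the idea with *adaptive cross approximation* [3] to construct the cluster bases of $\mathcal H^2$-matrices. They interpolate the singular part
$$f(x,y)=|x-y|^{-\alpha}\tag{1}$$
of the kernel on a cluster $X\subset\mathbb R^d$ and add nodes until the error is small on the boundary of the far field. For $\alpha=d-2$ the error is harmonic, so the bound extends to the whole far field.

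Other exponents occur in their applications: $\alpha=3$ in their splitting of the double layer kernel in $\mathbb R^3$, and $\alpha=d+2s$ for the fractional Laplacian. For integer exponents they suggest passing to $\mathbb R^{\alpha+2}$. Fractional exponents lie outside their theory, although they report that the method works for $\alpha=3.4$. It is known that a surface may be inadequate for general kernels, and points in an annulus [15] or in the whole far field [20] are used instead. We are not aware of a result which says for which clusters a surface is inadequate, and by how much.

This article addresses that question for the kernels (1). We call a test set *stable* if, for sources of bounded total variation, a field of size $\varepsilon$ on the test set has size $O(\varepsilon^\theta)$ in the far field for some $\theta>0$. For clusters with interior points, the stable test sets are exactly those which are not pluripolar. On algebraic surfaces the interpolation does not even converge. For a ball of radius $\rho$ in $\mathbb R^3$, the error floor is of the order $\rho^2$ in a fixed sphere and $\rho^{12}$ in a fixed box.

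The clusters of boundary element methods behave differently. A sphere is stable for analytic patches with connected complement, and it is never stable at a vertex. At a straight edge through its centre, stability depends on the arithmetic of the dihedral angle. The edge of a regular tetrahedron costs only logarithmic factors, whereas at the edge of a cube the test certifies no more than $c|\log\varepsilon|^{-4}$. Edges of constant irrational angle which have curved faces or miss the centre are not settled here.

Several tools are classical. Identity (7) below expresses that powers of the Poisson kernel are eigenfunctions of the hyperbolic Laplacian [10]. Theorem 3 is the maximum principle for Weinstein's equation [18], which also underlies the extension of Caffarelli and Silvestre [4]. Lemma 2 is a quantitative relative of the flexibility of $s$-harmonic functions [5]. Sect. 4.2 uses the duality between Runge approximation and unique continuation; see [16]. Small divisors of our kind appear in the Goursat problem [13, 6], and hyperplanes at irrational angles appear as uniqueness sets in [7].

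In Sect. 2 we relate the interpolation error to a modulus of continuity and show how to bound it from below. Sect. 3 treats volume clusters and Sect. 4 treats surface clusters. In Sect. 5 the results are applied to the two non-harmonic kernels of [2], and we give a test without loss which covers the fractional Laplacian.

## 2 Far-field interpolants and test sets

Unless stated otherwise, we assume that
$$d\ge3,\qquad \alpha>d-3,\qquad \beta:=\alpha+2-d\ne0.\tag{2}$$
For $d=3$ this admits every positive exponent except $\alpha=1$.

The far field $\Sigma\subset\mathbb R^d$ is a domain with bounded complement and $0\notin\overline\Sigma$. A *cluster* is a non-empty compact set $X$ disjoint from $\overline\Sigma$. A *test set* is a non-empty compact set $\Gamma\subset\overline\Sigma$; the choice in [2] is $\Gamma=\partial\Sigma$. We write $\|\cdot\|_E$ for the supremum norm on $E$, $B_r$ for the open ball of radius $r$ about the origin, and $y^*:=y/|y|^2$. Positive constants $c,C$ may depend on $d$, $\alpha$, and the geometry. Estimates containing $\log\varepsilon$ are meant for small $\varepsilon>0$.

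Let $x_1,\dots,x_k\in X$ and $y_1,\dots,y_k\in\Gamma$ be such that $C_k:=[f(x_i,y_j)]_{ij}$ is invertible. As in [2], set
$$s_k(x,y):=v_k(x)^TC_k^{-1}w_k(y),\qquad r_k:=f-s_k,\tag{3}$$
where $v_k(x):=[f(x,y_j)]_j$ and $w_k(y):=[f(x_i,y)]_i$. The two Lebesgue constants are
$$\Lambda_k:=\sup_{x\in X}|C_k^{-T}v_k(x)|_1,\qquad K_k:=\sup_{y\in\Sigma}|C_k^{-1}w_k(y)|_1 .$$

For a signed measure $\mu$ on $X$ with total variation $\|\mu\|$, let $u_\mu(y):=\int f(x,y)\,d\mu(x)$. What the test certifies is measured by
$$\omega(\varepsilon):=\sup\{\|u_\mu\|_\Sigma:\ \|\mu\|\le1,\ \|u_\mu\|_\Gamma\le\varepsilon\}.\tag{4}$$

**Definition 1.** $\Gamma$ is *stable* for $X$ with exponent $\theta\in(0,1]$ if $\omega(\varepsilon)\le C\varepsilon^\theta$ for all $\varepsilon>0$.

The next lemma shows that $\omega$ describes the actual interpolation error from both sides. Its second part uses nodes of maximal volume; see [8].

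**Lemma 1.** *(a) For every choice of nodes and every $\delta\ge0$,*
$$\omega(\delta)-\delta K_k\le\|r_k\|_{X\times\Sigma}\le(1+\Lambda_k)\,\omega(\|r_k\|_{X\times\Gamma}).$$
*(b) For each $k$ choose nodes which maximize $|\det C_k|$, and stop at the first $k$ with $\|r_k\|_{X\times\Gamma}\le\varepsilon$. Then $k\le C|\log\varepsilon|^d$ and*
$$\omega(\varepsilon^2)-C\varepsilon|\log\varepsilon|^{2d}\le\|r_k\|_{X\times\Sigma}\le C|\log\varepsilon|^d\,\omega(\varepsilon).$$

*Proof.* (a) The function $r_k(x,\cdot)$ is the potential of $\delta_x-\sum_i[C_k^{-T}v_k(x)]_i\,\delta_{x_i}$, which gives the upper bound. The lower bound follows from
$$u_\mu(y)=\int r_k(x,y)\,d\mu(x)+\sum_{j=1}^k u_\mu(y_j)\,[C_k^{-1}w_k(y)]_j .$$

(b) Let $V_j$ be the maximum of $|\det C_j|$, with $V_0=1$. Since $r_j$ is a quotient of determinants, $\varepsilon<\|r_j\|_{X\times\Gamma}\le V_{j+1}/V_j$ as long as the procedure has not stopped.

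Piecewise Taylor expansion gives separable approximations of $f$ of rank $j$ with error $Ce^{-cj^{1/d}}$. Hence the $(j+1)$-st singular value of $C_k$ is at most $Cke^{-cj^{1/d}}$. It follows that $\varepsilon<V_k^{1/k}\le Cke^{-ck^{1/d}}$, which bounds $k$. By Cramer's rule, $\Lambda_k\le k$ and the entries of $C_k^{-1}$ are bounded by $V_{k-1}/V_k<1/\varepsilon$. Thus $K_k\le Ck^2/\varepsilon$, and (a) applies with $\delta=\varepsilon^2$. ∎

In particular, no interpolant with nodes $y_j\in\Gamma$ is more accurate than $\omega(0)$. The procedure in (b) achieves a power of its tolerance if and only if $\Gamma$ is stable. Replacing $\Gamma$ by a finite subset can only increase $\omega$.

### 2.1 Multipoles

A *multipole* of order at most $n$ at $x_0\notin\overline\Sigma$ is a functional
$$\lambda g=\sum_{|\kappa|\le n}b_\kappa\,\frac{\partial^\kappa g(x_0)}{\kappa!}.$$
We set $|\lambda|:=\sum|b_\kappa|$ and $u_\lambda(y):=\lambda f(\cdot,y)$.

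For a polynomial $p$, let $|p|$ be the sum of the moduli of its coefficients. On polynomials of degree at most $n$, where $n\ge1$, this norm is equivalent up to factors $C^n$ to the supremum norm on any fixed ball or cube. For homogeneous polynomials the same holds for the $L^2$-norm on the unit sphere.

**Lemma 2.** *The relation*
$$u_\lambda(y)=|y-x_0|^{-\alpha}\,p\big((y-x_0)^*\big)\tag{5}$$
*defines a linear bijection between multipoles of order at most $n$ and polynomials of degree at most $n$. For $n\ge1$,*
$$C^{-n}|\lambda|\le|p|\le C^n|\lambda|\qquad\text{and}\qquad\|u_\lambda\|_\Sigma\ge C^{-n}|\lambda|.$$

*Proof.* We may take $x_0=0$. Let $H$ be a homogeneous harmonic polynomial of degree $\ell$, and let $(a)_j$ denote the rising factorial. Direct differentiation and Hobson's formula give
$$\Delta^j|z|^{-\alpha}=4^j(\tfrac\alpha2)_j(\tfrac\beta2)_j\,|z|^{-\alpha-2j},\qquad H(\partial)|z|^{-2a}=(-2)^\ell(a)_\ell\,H(z)\,|z|^{-2a-2\ell}.$$
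For $q(x)=|x|^{2j}H(x)$, which has degree $m=2j+\ell$, this yields
$$q(\partial_x)f(0,y)=2^m(\tfrac\alpha2)_{j+\ell}(\tfrac\beta2)_j\;|y|^{-\alpha}q(y^*).$$
By (2), the modulus of the numerical factor lies between $C^{-m}m!$ and $C^mm!$. The homogeneous polynomials of degree $m$ are the direct sum of these eigenspaces, and the sum is orthogonal on the unit sphere. This proves the bijectivity and the estimates for $|p|$. The last estimate holds because $\Sigma^*$ contains a closed ball which avoids the origin. ∎

In the harmonic case only harmonic polynomials occur in (5). Under (2) all polynomials occur, including those which vanish on the inverted test set.

**Lemma 3.** *Let $Q(y)=\widetilde Q(y,|y|^2)$, where $\widetilde Q$ is a polynomial of degree at most $N$ in $d+1$ variables. There is a differential operator $\mathcal L_Q$ in $x$, of order at most $2N$ and with polynomial coefficients, such that*
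$$\mathcal L_Qf(x,y)=Q(y)\,|x-y|^{-\alpha-2N}.\tag{6}$$

*Proof.* With $z=y-x$ we have
$$|z|^{-2}=|z^*|^2,\qquad y\,|z|^{-2}=x|z^*|^2+z^*,\qquad |y|^2|z|^{-2}=|x|^2|z^*|^2+2x\cdot z^*+1.$$
Hence $Q(y)|z|^{-2N}$ is a polynomial of degree at most $2N$ in $z^*$ whose coefficients are polynomials in $x$. Apply Lemma 2 at the point $x$. ∎

For the unit sphere, differentiation gives the explicit identity
$$\mathcal Lf(x,y)=\alpha\beta\,(1-|y|^2)\,|x-y|^{-\alpha-2},\qquad \mathcal L:=(1-|x|^2)\Delta_x-\beta\,(2x\cdot\nabla_x+\alpha).\tag{7}$$

### 2.2 Lower bounds from multipoles

A *cell* of $X$ at $x_0$ is an analytic immersion $\gamma$, defined near $0\in\mathbb R^e$, such that $\gamma(0)=x_0$ and $\gamma([0,h]^e)\subset X$ for small $h>0$. For $e=d-1$ we call it a *face*. A $(d-1)$-simplex has a face at each of its points.

Fix finitely many cells $\gamma_i$ at $x_0$. A multipole is *carried* by them, with order at most $n$ and weight at most $W$, if
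$$\lambda g=\sum_i\sum_{|\kappa|\le n}a_{i\kappa}\frac{\partial^\kappa(g\circ\gamma_i)(0)}{\kappa!},\qquad\sum_{i,\kappa}|a_{i\kappa}|\le W.$$

**Lemma 4.** *(a) If the cells carry a multipole $\lambda\ne0$ of order at most $n$ with $u_\lambda=0$ on $\Gamma$, then $\omega(\varepsilon)\ge c|\log\varepsilon|^{-2n}$.*

*(b) Suppose that along a sequence $n\to\infty$ the cells carry multipoles $\lambda_n$ of order at most $n$ and weight at most one, with $|\lambda_n|\ge C^{-n}$ and $\|u_{\lambda_n}\|_\Gamma^{1/n}\to0$. Then $\Gamma$ is not stable.*

*Proof.* Let $\lambda$ have order at most $n$ and weight at most one. Let $J\ge n$ and let $h$ be small. If a polynomial of degree at most $J$ is bounded by one on $[0,h]^e$, then its coefficients of degree at most $n$ are bounded by each of the numbers
$$M=h^{-n}(2J^2)^n\qquad\text{and}\qquad M=h^{-n}C_0^J.$$
The first bound follows from Markov's inequality and the second from the equivalence of norms.

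By the Hahn–Banach theorem, these coefficients are represented by measures on $[0,h]^e$. Their images under the $\gamma_i$, multiplied by $a_{i\kappa}$ and summed, form a measure $\mu$ on $X$ with $\|\mu\|\le M$. The functions $f(\gamma_i(\cdot),y)$, $y\in\overline\Sigma$, are holomorphic and uniformly bounded on a fixed polydisc. After enlarging $C_0$, their Taylor remainders of degree $J$ are at most $(C_0h)^J$ on $[0,h]^e$. Therefore
$$\|\mu\|\le M,\qquad\|u_\mu-u_\lambda\|_{\overline\Sigma}\le M(C_0h)^J.\tag{8}$$

(a) Scale $\lambda$ to weight one, fix $h$ with $C_0h\le1/3$, and take $J=\lceil|\log\varepsilon|\rceil$ and the first value of $M$. Then $\mu/M$ is admissible in (4). Hence $\omega(\varepsilon)\ge\|u_\lambda\|_\Sigma/M-\varepsilon$, and $\|u_\lambda\|_\Sigma>0$ by Lemma 2.

(b) Assume stability with exponent $\theta$. Take $J=An$ with an integer $A\ge2/\theta$, and use the second value of $M$. For fixed $h<1/C_0$ and large $n$ in the sequence, (8) gives $\|u_\mu\|_\Gamma\le2M(C_0h)^J$. Consequently
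$$\|u_{\lambda_n}\|_\Sigma\le CM(C_0h)^{\theta J}\le C\,(C_0^{A+2}h)^n.$$
For sufficiently small $h$ this contradicts Lemma 2. ∎

## 3 Volume clusters

We first consider algebraic test sets. They include spheres and boxes. They also include the boundary of the far field $\{y:\eta\operatorname{dist}(y,X)\ge\operatorname{diam}X\}$ of a polyhedral cluster, which lies in finitely many quadrics.

**Theorem 1.** *(a) If $X$ has interior points and $\Gamma$ lies in the zero set of a polynomial $Q\not\equiv0$, then $\omega(0)>0$.*

*(b) Let $\Gamma$ lie in the union of $N$ distinct spheres or hyperplanes which avoid the origin, and let it contain a non-empty open piece of each. For $X=\overline B_\rho$,*
$$c\,(\varepsilon+\rho^{2N})\le\omega(\varepsilon)\le C\,(\varepsilon+\rho^{2N}),$$
*uniformly for $0\le\varepsilon\le1$ and $0<\rho\le\frac12\operatorname{dist}(0,\Sigma)$.*

*Proof.* (a) Let $\chi\ge0$ be a smooth function with integral one, supported in the interior of $X$. Let $\mu$ have the density $\mathcal L_Q^*\chi$. By (6),
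$$u_\mu(y)=Q(y)\int\chi(x)\,|x-y|^{-\alpha-2N}dx .$$
This potential vanishes on $\Gamma$ but not identically on $\Sigma$.

(b) Each sphere or hyperplane is the zero set of an affine function of $(y,|y|^2)$. Let $Q$ be the product of these functions. Scaling $\chi$ to $B_\rho$ gives $\|\mu\|\le C\rho^{-2N}$ and $\|u_\mu\|_\Sigma\ge c$, so $\omega(0)\ge c\rho^{2N}$. The measure $c\varepsilon\delta_0$ shows that $\omega(\varepsilon)\ge c\varepsilon$.

Conversely, let $\|\mu\|\le1$. Taylor expansion at the origin gives $u_\mu=u_\lambda+O(\rho^{2N})$ on $\overline\Sigma$, with a multipole $\lambda$ of order at most $2N-1$. A polynomial which vanishes on $\Gamma^*$ vanishes on open pieces of $N$ distinct spheres, so it is divisible by $N$ distinct irreducible quadratics. By Lemma 2, $\|u_\lambda\|_\Gamma$ is therefore a norm on this finite-dimensional space of multipoles. Thus $\|u_\lambda\|_\Sigma\le C\|u_\lambda\|_\Gamma$, which proves the upper bound. ∎

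For general test sets we regard $\mathbb R^d$ as a subset of $\mathbb C^d$. A set is *pluripolar* if some plurisubharmonic function $\not\equiv-\infty$ equals $-\infty$ on it. This property is local and invariant under biholomorphic maps. Countable unions of real-analytic hypersurfaces of $\mathbb R^d$ are pluripolar, and real balls are not. We use two standard facts; see [12, 17].

- **(P1)** Let $E$ and $K$ be compact subsets of a bounded domain $\Omega\subset\mathbb C^d$, with $E$ not pluripolar. There is $\theta\in(0,1)$ such that $\|g\|_K\le\|g\|_E^\theta\|g\|_\Omega^{1-\theta}$ for all bounded holomorphic $g$ on $\Omega$.
- **(P2)** If $E$ is compact and pluripolar, there are polynomials $p_n$ of degree at most $n$ with $|p_n|=1$ and $\liminf_n\|p_n\|_E^{1/n}=0$.

**Theorem 2.** *A test set which is not pluripolar is stable for every cluster. If $X$ has interior points, then no pluripolar test set is stable for $X$, and no test set is stable with exponent $\theta=1$.*

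*Proof.* We have $u_\mu(y)=|y|^{-\alpha}g(y^*)$, where
$$g(z)=\int\big(1-2x\cdot z+|x|^2z\cdot z\big)^{-\alpha/2}d\mu(x).$$
The bracket is positive for $z$ in the connected compact set $K=\overline\Sigma^{\,*}\cup\{0\}$. Hence $g$ is holomorphic and bounded by $C\|\mu\|$ on a fixed connected complex neighbourhood of $K$. The first assertion follows from (P1) with $E=\Gamma^*$.

Let $x_0$ be an interior point of $X$. The cell $t\mapsto x_0+t$ carries every multipole $\lambda$ at $x_0$ with weight $|\lambda|$. If $\Gamma$ is pluripolar, apply (P2) to $(\Gamma-x_0)^*$. Since this set is real, the $p_n$ may be taken real. By Lemma 2, the corresponding multipoles, normalized to $|\lambda_n|=1$, satisfy the assumptions of Lemma 4(b).

Finally, stability with exponent one means that $\|u_\mu\|_\Sigma\le C\|u_\mu\|_\Gamma$ for all $\mu$. Difference quotients extend this inequality to multipoles at $x_0$. By the Weierstrass theorem, however, the polynomial in (5) can be arbitrarily small on $(\Gamma-x_0)^*$ and close to one at the image of a given point of $\Sigma\setminus\Gamma$. ∎

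**Remark.** Thus an arbitrarily thin shell is stable for volume clusters, and no piecewise analytic surface is. There are nevertheless stable Lipschitz surfaces. The set
$$E=\Big\{\sum_{n\ge0}\sigma_n10^{-n}e_{1+(n\bmod d)}:\ \sigma_n\in\{0,1\}\Big\}$$
is a product of $d$ Cantor sets of positive logarithmic capacity, so it is not pluripolar [17]. Each of its chords makes an angle of at most $\arcsin\frac19$ with a coordinate axis. Hence $E$ lies on the graph of a compactly supported Lipschitz function over the hyperplane orthogonal to $(1,\dots,1)$. Inserting a small copy of this graph into one side of a box gives a surface which is stable for every cluster.

## 4 Surface clusters

### 4.1 Flat clusters

For sources in a hyperplane the maximum principle survives. The following statement does not require (2).

**Theorem 3.** *Let $\alpha>0$ and $\alpha\ge d-3$, and let $X$ lie in a hyperplane. Then $\|u_\mu\|_\Sigma\le\|u_\mu\|_{\partial\Sigma}$ for all measures $\mu$ on $X$.*

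*Proof.* Choose coordinates in which the hyperplane is $\{y_d=0\}$. Define
$$\mathcal Wu:=\Delta u+\beta\,y_d^{-1}\partial_du\quad(y_d\ne0),\qquad \mathcal Wu:=\Delta u+\beta\,\partial_d^2u\quad(y_d=0).$$
Differentiation shows that $\mathcal Wu_\mu=0$ outside $X$ and that $\mathcal W|y|^2=2(d+\beta)>0$. Since $\beta\ge-1$, every smooth $u$ satisfies $\mathcal Wu\le0$ at a local maximum. Hence, for $\delta>0$, the functions $\pm u_\mu+\delta|y|^2$ attain their maxima over the closure of $\Sigma\cap B_R$ on its boundary. Let $\delta\to0$ and then $R\to\infty$. ∎

### 4.2 Curved and polyhedral patches

For the rest of Sect. 4, $\Gamma$ is the unit sphere, $\Sigma$ is its exterior, and $X\subset B_r$ with $r<1$. For $y\in\Gamma$ and $|x|<1$,
$$f(x,y)=(1+|x|^2)^{-\alpha/2}\sum_{n\ge0}\frac{(\alpha/2)_n}{n!}\,(\xi\cdot y)^n,\qquad\xi:=\frac{2x}{1+|x|^2}.\tag{9}$$
By (7) these functions of $x$ solve the elliptic equation $\mathcal Lg=0$. The next lemma converts this into information near the cluster.

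**Lemma 5.** *Let $\mathbb R^d\setminus X$ be connected and let $r<R<1$. For each $\mu$ with $\|\mu\|\le1$ and $\|u_\mu\|_\Gamma\le\varepsilon$ there is a function $G_\mu$ on $B_R$ such that*
$$\int\psi\,d\mu=\int G_\mu\,\mathcal L\psi\,dz\quad\text{for }\psi\in C_0^\infty(B_R),\qquad|G_\mu(z)|\le C\int|x-z|^{2-d}d|\mu|(x).\tag{10}$$
*For every compact $K\subset B_R\setminus X$ there are $C,\theta>0$, independent of $\mu$ and $\varepsilon$, with $\|G_\mu\|_K\le C\varepsilon^\theta$.*

*Proof.* Let $Y$ be a spherical harmonic of degree $\ell$, and let $\sigma$ be the normalized surface measure. By (9) and the Funk–Hecke formula,
$$\int_\Gamma f(x,y)Y(y)\,d\sigma(y)=\Phi_\ell(|x|)\,Y\Big(\frac{x}{|x|}\Big),\qquad\Phi_\ell(t)=(1+t^2)^{-\alpha/2}\sum_{n\ge\ell}c_{n\ell}\Big(\frac{2t}{1+t^2}\Big)^n,$$
where $c_{n\ell}\ge0$ and $c_{\ell\ell}=2^{-\ell}(\alpha/2)_\ell/(d/2)_\ell$. Fix $\rho\in(r,R)$. It follows that there is $q<1$ with
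$$\Phi_\ell(\rho)\ge C^{-\ell-1},\qquad\Phi_\ell(t)\le Cq^\ell\,\Phi_\ell(\rho)\quad\text{for }t\le r.$$

The function $\Phi_0(|x|)$ is a positive solution of $\mathcal Lg=0$, and
$$\mathcal L(\Phi_0g)=(1-|x|^2)^{1-\beta}\,\Phi_0^{-1}\operatorname{div}\big((1-|x|^2)^\beta\,\Phi_0^2\,\nabla g\big).$$
Thus solutions divided by $\Phi_0$ obey the maximum principle. Moreover, $\mathcal L$ has a Green function $G(x,z)$ on $B_R$ which is bounded by $C|x-z|^{2-d}$ and analytic off the diagonal. The function $G_\mu(z):=\int G(x,z)\,d\mu(x)$ satisfies (10).

Let $\mathcal Lg=0$ near $\overline B_\rho$, with $|g|\le1$. Expand $g(\rho\,\cdot)=\sum Y_\ell$ on $\Gamma$. The series converges uniformly, and $\|Y_\ell\|_\Gamma\le C(\ell+1)^d$. By the maximum principle,
$$g(x)=\sum_{\ell\ge0}\frac{\Phi_\ell(|x|)}{\Phi_\ell(\rho)}\,Y_\ell\Big(\frac x{|x|}\Big),\qquad|x|\le\rho .$$
The integral of the $\ell$-th term with respect to $\mu$ equals $\Phi_\ell(\rho)^{-1}\int u_\mu Y_\ell\,d\sigma$. Estimating this term in both ways gives
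$$\Big|\int g\,d\mu\Big|\le C\sum_{\ell\ge0}(\ell+1)^d\min\{C^\ell\varepsilon,q^\ell\}\le C\varepsilon^{\theta_0}$$
for some $\theta_0>0$.

Taking for $g$ a multiple of $G(\cdot,z)$, we obtain $|G_\mu|\le C\varepsilon^{\theta_0}$ on a fixed closed ball in $B_R\setminus\overline B_\rho$. This ball and $K$ lie in a connected compact subset of $B_R\setminus X$. On a complex neighbourhood of that subset, the functions $G_\mu$ are holomorphic and uniformly bounded. The assertion follows from (P1). ∎

**Theorem 4.** *Let $\Gamma$ be the unit sphere and let $\mathbb R^d\setminus X$ be connected.*

*(a) If $X$ lies in an embedded real-analytic hypersurface, then $\Gamma$ is stable.*

*(b) If $X$ is a finite union of $(d-1)$-simplices, then $\omega(\varepsilon)\le C|\log\varepsilon|^{-a}$ for some $a>0$.*

*Proof.* Let $\mu$ be admissible in (4) and let $y\in\Sigma$.

(a) Solve $\mathcal Lg_y=0$ with the Cauchy data $g_y=f(\cdot,y)$ and $\partial_\nu g_y=0$ on the hypersurface. The data are holomorphic and bounded near $X$, uniformly in $y$. By the linear Cauchy–Kovalevskaya theorem [11], the $g_y$ exist and are uniformly bounded on a common neighbourhood $U\subset B_R$ of $X$.

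Let $\chi\in C_0^\infty(U)$ equal one near $X$. The functions $\mathcal L(\chi g_y)$ are uniformly bounded and supported in a fixed compact set which avoids $X$. Lemma 5 gives
$$|u_\mu(y)|=\Big|\int\chi g_y\,d\mu\Big|=\Big|\int G_\mu\,\mathcal L(\chi g_y)\,dz\Big|\le C\varepsilon^\theta .$$

(b) Let $r<R'<R$ and let $\chi\in C_0^\infty(B_{R'})$ equal one near $X$. Inserting $\psi=\chi f(\cdot,y)$ in (10) gives $|u_\mu(y)|\le C\|G_\mu\|_{L^1(B_{R'})}$.

The hyperplanes of the simplices cut $B_{R'}$ into finitely many open convex pieces. By Lemma 5, each piece contains a fixed ball on which $|G_\mu|\le C\varepsilon^\theta$. Let $z$ have distance at least $\delta$ from the boundary of its piece. By convexity, $z$ is joined to the fixed ball by a chain of $O(|\log\delta|)$ balls with the following properties: each is contained in the double of its predecessor, and their fourfold enlargements stay at distance at least $c\delta$ from the boundary of the piece.

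On these enlargements we have $\mathcal L^*G_\mu=0$ and $|G_\mu|\le C\delta^{2-d}$. By (P1) and the interior analyticity estimates for elliptic equations, there are $C$ and $\theta_1\in(0,1)$ such that
$$\|G_\mu\|_{2B}\le C\|G_\mu\|_B^{\theta_1}\|G_\mu\|_{4B}^{1-\theta_1}$$
for all balls $B$ of the chain. Iteration yields $|G_\mu(z)|\le C\delta^{2-d}\varepsilon^{c\delta^A}$ for some $A>0$.

The remaining points form a set of volume $O(\delta)$. By (10) they contribute $O(\delta^{2/d})$ to the $L^1$-norm. The choice $\delta=|\log\varepsilon|^{-1/(2A)}$ completes the proof. ∎

### 4.3 Vertices and edges

The logarithmic form of Theorem 4(b) cannot be improved in general. In the next theorem the faces may be curved, and $x_0$ is any point of $X$.

**Theorem 5.** *Let $\Gamma$ be the unit sphere.*

*(a) If $X$ has three faces at $x_0$ with distinct tangent hyperplanes, then $\omega(\varepsilon)\ge c|\log\varepsilon|^{-4}$.*

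*(b) If $X$ has two faces at $x_0$ whose tangent hyperplanes meet at the angle $\vartheta=\pi j/m$, with coprime integers $0<j<m$, then $\omega(\varepsilon)\ge c|\log\varepsilon|^{-2m}$.*

*Proof.* (a) By (7), the multipole $\lambda g:=(\mathcal Lg)(x_0)$ is non-zero and $u_\lambda=0$ on $\Gamma$. Suppose that the Taylor polynomials of degree two of $g$ vanish on all three faces. If the lowest non-zero homogeneous part of $g$ at $x_0$ had degree at most two, it would vanish on three distinct hyperplanes, which is impossible. Hence $\lambda g=0$. By linear algebra, $\lambda$ is carried by the faces with order two, and Lemma 4(a) applies.

(b) Use Cartesian coordinates centred at $x_0$, with $(x_1,x_2)=(\varrho\cos\phi,\varrho\sin\phi)$, such that the tangent hyperplanes are given by $\phi=0$ and $\phi=\vartheta$ modulo $\pi$. We claim that no solution of $\mathcal Lg=0$ satisfies $g=x_2^m+O(|x|^{m+1})$ on both faces.

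Otherwise, the second face shows that the lowest non-zero homogeneous part $H$ of $g$ has degree at most $m$. It is harmonic, because the principal part of $\mathcal L$ is a multiple of $\Delta$. On both hyperplanes, $H=0$ if $\deg H<m$, and $H=x_2^m$ if $\deg H=m$.

Decompose $H$ according to the degree in $(x_1,x_2)$. Its lowest non-zero component, of degree $i\le m$, is harmonic in these two variables and vanishes for $\phi=0$. It therefore equals $P(x_3,\dots,x_d)\,\varrho^i\sin i\phi$ with $i\ge1$ and $P\ne0$. If $i<m$, it has to vanish for $\phi=\vartheta$, whereas $\sin i\vartheta\ne0$. If $i=m$, it has to equal $\varrho^m\sin^m\vartheta$ there, whereas $\sin m\vartheta=0$. This proves the claim.

Hence there is a linear functional on the pairs of Taylor polynomials of degree $m$ on the two faces which annihilates all $f(\cdot,y)$, $y\in\Gamma$, but not $x_2^m$. Lemma 4(a) applies again. ∎

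Part (b) also rules out stability for every edge along which the angle varies. We now consider flat faces at an arbitrary angle.

**Theorem 6.** *Let $\Gamma$ be the unit sphere. Let $X\subset B_r$ lie in the union of two hyperplanes $\Pi_1,\Pi_2$ through the origin which meet at the angle $\vartheta\in(0,\pi)$, and let $X$ have a face at the origin in each of them. Then $\Gamma$ is stable if and only if*
$$\inf_{m\ge1}|\sin m\vartheta|^{1/m}>0.\tag{11}$$
*If $|\sin m\vartheta|\ge ce^{-bm}$ for all $m\ge1$, then every exponent $\theta<|\log r|/(b+|\log r|)$ is attained. If $|\sin m\vartheta|\ge cm^{-\tau}$ for all $m\ge1$, then*
$$\omega(\varepsilon)\le C\,\varepsilon\,|\log\varepsilon|^{\tau+1}.$$
*For almost every $\vartheta$, the last estimate holds with every $\tau>1$.*

*Proof.* Write $y=(\varrho\cos\phi,\varrho\sin\phi,y')$ with $y'\in\mathbb R^{d-2}$, so that $\Pi_1$ and $\Pi_2$ are given by $\phi=0$ and $\phi=\vartheta$ modulo $\pi$.

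*Upper bounds.* Let $\mu$ be admissible in (4), and split it as $\mu_1+\mu_2$ with $\mu_i$ supported in $\Pi_i$ and $\|\mu_i\|\le1$. The potential $u_{\mu_i}$ is even with respect to $\Pi_i$. On $\Gamma$ we therefore have
$$u_{\mu_1}=\sum_{m\ge0}a_m(y')\cos m\phi,\qquad u_{\mu_2}=\sum_{m\ge0}b_m(y')\cos m(\phi-\vartheta).$$
Integrating their sum against $1$, $\sin m(\phi-\vartheta)$, and $\sin m\phi$ gives
$$|a_0+b_0|\le\varepsilon,\qquad|a_m\sin m\vartheta|\le2\varepsilon,\qquad|b_m\sin m\vartheta|\le2\varepsilon .$$
The $n$-th term of the Gegenbauer expansion of $f(x,y)$ is a trigonometric polynomial in $\phi$ of degree at most $n$, bounded by $r^n(\alpha)_n/n!$. Hence $|a_m|,|b_m|\le Cq^m$ for any fixed $q\in(r,1)$. In both series, the sum of the terms with $m\ge1$ is thus bounded by
$$T:=\sum_{m\ge1}\min\Big\{\frac{2\varepsilon}{|\sin m\vartheta|},\,Cq^m\Big\}.$$

It remains to remove $a_0$ and $b_0$, which need not be small. For $x\in\Pi_1\cap\Pi_2$, the Taylor coefficients in $\xi$ of the series in (9) are non-zero multiples of the monomials in $y'$. Each monomial is therefore a uniform limit on $\Gamma$ of potentials of measures on $\Pi_1\cap\Pi_2\cap\overline B_r$. By the Weierstrass theorem there is such a measure $\nu$ with $\|u_\nu-a_0\|_\Gamma\le\varepsilon$.

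The measure $\mu_1-\nu$ is supported in $\Pi_1$, and $\mu_2+\nu$ is supported in $\Pi_2$. Theorem 3, which needs no bound on $\|\nu\|$, yields
$$\|u_\mu\|_\Sigma\le\|u_{\mu_1-\nu}\|_\Gamma+\|u_{\mu_2+\nu}\|_\Gamma\le3\varepsilon+2T.$$

If $|\sin m\vartheta|\ge ce^{-bm}$, then $T\le C\varepsilon^\theta\sum_m(e^{b\theta}q^{1-\theta})^m$. The series converges for the stated $\theta$ when $q$ is close to $r$. If $|\sin m\vartheta|\ge cm^{-\tau}$, splitting the sum at $m=\log\varepsilon/\log q$ gives $T\le C\varepsilon|\log\varepsilon|^{\tau+1}$. By the Borel–Cantelli lemma, this assumption holds for almost every $\vartheta$ and all $\tau>1$.

*Necessity of (11).* Put $\hat y=(y_1,y')$. Substituting $y_2^2=1-|\hat y|^2$, we obtain on $\Gamma$
$$\varrho^m\cos m\phi=\operatorname{Re}(y_1+iy_2)^m=\sum_{|\kappa|\le m}p_\kappa\,\hat y^\kappa,\qquad\sum|p_\kappa|\le C^m,$$
where the coefficient of $y_1^m$ is $2^{m-1}$. Use $\xi$ from (9) as a local coordinate on $\Pi_1$, and define
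$$\lambda_1g:=\sum_{|\kappa|\le m}\frac{p_\kappa}{(\alpha/2)_{|\kappa|}}\;\partial_\xi^\kappa\big[(1+|x|^2)^{\alpha/2}g(x)\big]_{\xi=0}.$$
By (9), $u_{\lambda_1}=\varrho^m\cos m\phi$ on $\Gamma$. Cauchy's estimates, applied to the monomials in the coordinates of the face in $\Pi_1$, show that this face carries $\lambda_1$ with order $m$ and weight at most $C^m$. Since $x=\xi/2+O(|\xi|^3)$, we also have
$$\lambda_1(x_1^m)=\frac{m!}{2\,(\alpha/2)_m}\ge C^{-m}.$$

Let $\lambda_2$ be $\lambda_1$ rotated by the angle $\vartheta$, and put $\lambda:=\lambda_2-\cos(m\vartheta)\,\lambda_1$. The two faces carry $\lambda$ with weight at most $C^m$. Moreover,
$$u_\lambda=\sin(m\vartheta)\,\varrho^m\sin m\phi\quad\text{on }\Gamma,\qquad\lambda(x_2^m)=\sin^m\!\vartheta\;\lambda_1(x_1^m).$$
Hence $\|u_\lambda\|_\Gamma\le|\sin m\vartheta|$ and $|\lambda|\ge C^{-m}$. If (11) fails, then $|\sin m\vartheta|^{1/m}\to0$ along a sequence $m\to\infty$. After scaling to weight one, Lemma 4(b) shows that $\Gamma$ is not stable. ∎

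## 5 Application to the construction of $\mathcal H^2$-matrices

### 5.1 Double layer potential

The singular part $|x-y|^{-3}$ of the double layer kernel in $\mathbb R^3$ satisfies (2). Table 1 summarizes what a test sphere in the physical space certifies for it. The estimates are asymptotic in $\varepsilon$ for a fixed cluster. We have not estimated how the constants degenerate when faces become nearly coplanar.

| Cluster | $\omega(\varepsilon)$ | Theorem |
|---|---|---|
| flat patch | $\le\varepsilon$ | 3 |
| two flat faces with an edge through the centre, almost every angle | $\le C\varepsilon\lvert\log\varepsilon\rvert^3$ | 6 |
| analytic patch | $\le C\varepsilon^\theta$ | 4 |
| polyhedral patch with a right-angled edge or a vertex where three planes meet | between $c\lvert\log\varepsilon\rvert^{-4}$ and $C\lvert\log\varepsilon\rvert^{-a}$ | 4, 5 |
| cluster with interior points | $\ge c$ | 1 |

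Table 1: The spherical test for $d=3$ and any $\alpha>0$, $\alpha\neq1$. Patches are assumed to have connected complement.

**Example 1.** Let the sphere be centred on an edge of a polyhedron, and let $X$ consist of the parts of the two adjacent faces near the centre. For a cube, Lemma 1(b) and Theorem 5(b) show that interpolation with nodes of maximal volume and tolerance $\varepsilon$ has a far-field error of at least $c|\log\varepsilon|^{-4}$.

For a regular tetrahedron, $\cos\vartheta=1/3$, so $e^{i\vartheta}$ is algebraic and not a root of unity. By Baker's theorem [1, Thm. 3.1], a non-zero linear form in fixed logarithms of algebraic numbers, with integer coefficients of modulus at most $B\ge2$, has modulus at least $B^{-C}$. This gives $|\sin m\vartheta|\ge cm^{-\tau}$ for some $\tau$. By Theorem 6, the same procedure has a far-field error of at most $C\varepsilon|\log\varepsilon|^{\tau+4}$.

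### 5.2 Fractional Laplacian

For the fractional Laplacian the clusters have interior points, so Theorem 1 applies. For a sphere the floor can be substantial.

**Example 2.** Let $d=3$ and $\alpha=3.4$. Let $X$ be the solid unit cube and $\Gamma$ the concentric sphere of radius 3, which are the proportions used in [2, Example 1]. After scaling, $\Gamma$ is the unit sphere and $X$ contains $\overline B_\rho$ with $\rho=1/6$. For $y\in\Gamma$, the mean value of $f(\cdot,y)$ over $\partial B_\rho$ is
$$\Phi_0(\rho)=\frac{(1-\rho)^{2-\alpha}-(1+\rho)^{2-\alpha}}{2(\alpha-2)\rho}=1.039\ldots$$
Let $\mu$ be the normalized surface measure on $\partial B_\rho$ minus $\Phi_0(\rho)\,\delta_0$. It annihilates $s_k(\cdot,y)$ for all $y$, so $\int r_k(\cdot,y)\,d\mu=u_\mu(y)$. For every $k$ and every choice of nodes on the sphere, it follows that
$$\liminf_{|y|\to\infty}\ \sup_{x\in X}\frac{|r_k(x,y)|}{f(x,y)}\ge\frac{\Phi_0(\rho)-1}{\Phi_0(\rho)+1}>0.019 .$$

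This does not contradict the fractional experiment in [2], for which the test set is not specified. By Theorem 1(b), a box has a floor of the order $\rho^{12}$ instead of $\rho^2$.

By Theorem 2, no compact test set in $\mathbb R^d$ restores the maximum principle for volume clusters, even up to a constant. One additional coordinate does. Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$, and let $\Gamma^+$ be the unit sphere of $\mathbb R^{d+1}$.

**Corollary 1.** *Let $\alpha>d-2$, let $X\subset B_1\subset\mathbb R^d$ be any cluster, and let $\Sigma=\mathbb R^d\setminus\overline B_1$. Every interpolant (3) with nodes $x_i\in X$ and $y_j\in\Gamma^+$ satisfies*
$$\|r_k\|_{X\times\Sigma}\le\|r_k\|_{X\times\Gamma^+}.$$

*Proof.* The function $r_k(x,\cdot)$ is the potential of a measure in a hyperplane of $\mathbb R^{d+1}$, and $\alpha>(d+1)-3$. Apply Theorem 3 to the exterior of $\Gamma^+$, which contains $\Sigma$. ∎

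At the points $(z,\pm\sqrt{1-|z|^2})$ of $\Gamma^+$, the kernel equals $(1+|x|^2-2x\cdot z)^{-\alpha/2}$. It therefore suffices to run cross approximation on this function for $x\in X$ and $|z|\le1$. The resulting bound is the far-field estimate from which the construction of cluster bases in [2, Sect. 3] starts, and it holds for all exponents $\alpha=d+2s$, $0<s<1$.
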